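# EXACTNESS, SHARP RATES AND CHATTERING FOR A SIGN-CONSTRAINED REGULARIZATION OF A STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pair of constraints $g(t,x)+\varepsilon u\le0$, $u\le0$ regularizes the state constraint $g(t,x)\le0$. We study the limit $\varepsilon\to0$ for smooth control-affine problems with a cost quadratic in $u$. One component $g_1$, of order $q$, is active at interior times, and the bound $u_1\le0$ is strongly active there. We assume a second-order sufficient condition and, at contact times, linear independence and strictly complementary control bounds. The regularization is then exact if and only if the multiplier has no atom, which is always so for $q=1$. For $q\ge2$ the controls converge in $L^r$, $2\le r\le\infty$, at the rate $\varepsilon^{1+1/r}$, whatever the structure of the contact set, and this rate is optimal. Strictly complementary boundary arcs persist. If $q$ is even, the regularized control chatters at both ends of each such arc for every small $\varepsilon$.

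**Keywords.** Chattering; Exact regularization; Higher-order state constraint; Mixed pointwise constraints; Sharp error estimate.

## 1. INTRODUCTION

For $\varepsilon\ge0$, let $(P_\varepsilon)$ be the problem of finding $u\in L^2([0,1],\mathbb R^m)$ and a trajectory $x$ in $\mathbb R^n$ which solve

$$I(u)=\int_0^1\big(\varphi_1(t,x)+\varphi_2(t,x)\cdot u+\varphi_3(t)|u|^2\big)dt\to\min \tag{1.1}$$

s.t.

$$\dot x=f_1(t,x)+f_2(t)u,\qquad x(0)=x_0, \tag{1.2}$$

$$g(t,x(t))+\varepsilon u(t)\le0\quad\text{a.e.}, \tag{1.3}$$

$$u(t)\le0\quad\text{a.e.}, \tag{1.4}$$

where $g$ takes values in $\mathbb R^m$.

This is the problem of Kien, Qin and Wen [12] with its parameter frozen. They take $\varepsilon>0$ in order to regularize the state-constrained problem $(P_0)$, and they prove Hölder stability in the parameter for fixed $\varepsilon$. Their $L^\infty$ estimate requires every $g_i$ to stay away from zero along the optimal trajectory, so that the $i$th components of (1.3) and (1.4) are never active together. A similar separation is assumed for elliptic problems in [1].

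We ask what this regularization does to a solution of $(P_0)$ as $\varepsilon\to0$ when the two constraints are not separated. They are equivalent to $u\le-g^+/\varepsilon$, so the feasible sets decrease to that of $(P_0)$. A control resting on its bound must be pushed off it to pay for any violation of the state constraint. We treat the case in which the control paired with the active state constraint rests firmly on its bound.

The replacement of $g\le0$ by (1.3) is the Lavrentiev regularization [14]. For elliptic problems its basic error estimate is $O(\sqrt\varepsilon)$ in $L^2$ [6]. A related virtual control method for linear-quadratic problems with ordinary differential equations is analysed in [9]. In our setting (1.3)–(1.4) acts more like an $L^1$ penalty. For such penalties, the link between exactness and bounded multipliers is known [7], and Hager [10] proved that multipliers of first-order constraints are bounded. The closest model for the chattering found here is the problem of Berkovitz and Pollard [3], which combines $\int|y|$ with $\int|y''|^2$; see [16] for chattering in general. The role of parity at junctions goes back to [11, 13].

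Under the assumptions of Section 2 we obtain four results.

* For every order $q\ge2$ the control error is $O(\varepsilon^{3/2})$ in $L^2$ and $O(\varepsilon)$ in $L^\infty$. Both rates are optimal. The contact set may have infinitely many components, as it does in Robbins' example [15].
* On a strictly complementary boundary arc the regularized trajectory satisfies $g_1=0$ exactly, except near the ends. For even $q$ it enters and leaves the arc through infinitely many switchings, even if the solution of $(P_0)$ has only two junctions.
* The regularization is exact precisely when the multiplier has no atom, and we find the threshold value of $\varepsilon$.
* If the contact set consists of finitely many strictly complementary arcs, the $L^2$ error for small $\varepsilon$ is zero for odd $q$. It has exact order $\varepsilon^{3/2}$ for $q=2$ and $\varepsilon^{(2q+1)/3}$ for even $q\ge4$.

To our knowledge the rates and the chattering theorem are new. The exactness theorem adapts the principle of [7] to $(P_\varepsilon)$. The main new device is a corrector built from the functions $\bar y(t)/(t-\tau)^2$, where $\bar y$ is the constraint along the limit trajectory and $\tau$ is a contact time. We do not treat several active state constraints, contact at $t=0$ or $t=1$, or a paired bound that is not strongly active.

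Section 2 states the results, Section 3 prepares the tools, and Section 4 contains the proofs.

## 2. ASSUMPTIONS AND STATEMENT OF MAIN RESULTS

We write $a^\pm=\max(\pm a,0)$ componentwise, $\nabla$ for the gradient in $x$, and $\varphi$ for the integrand in (1.1). The state of a control $u$ is $x_u$, and $y_u(t)=g_1(t,x_u(t))$. Given a reference control $\bar u$, put $\bar x=x_{\bar u}$ and $\bar y=y_{\bar u}$. The argument $[t]$ indicates evaluation along $(\bar x,\bar u)$. Define
$$G_0=g_1,\qquad G_{k+1}=\partial_tG_k+\nabla G_k\cdot f_1 .$$

$(A1)$ The data are of class $C^\infty$ and $\varphi_3>0$. There is $q\ge1$ such that $f_2^T\nabla G_k\equiv0$ for $0\le k\le q-2$.

With $b=f_2^T\nabla G_{q-1}$ we then have
$$y_u^{(k)}=G_k\quad(k<q),\qquad y_u^{(q)}=G_q+b\cdot u. \tag{2.1}$$

$(A2)$ The control $\bar u$ is a strict local solution of $(P_0)$ in $L^2$. We have $g_i[t]<0$ on $[0,1]$ for $i\ge2$, and $T=\{\bar y=0\}$ is a nonempty subset of $(0,1)$. There is a finite measure $\nu\ge0$ on $T$ such that the left-continuous solution of
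$$-d\bar p=\big(\varphi_x[t]+f_{1x}[t]^T\bar p\big)dt+\nabla G_0[t]\,d\nu,\qquad \bar p(1)=0, \tag{2.2}$$
satisfies
$$\bar u=-\frac{\bar\omega^+}{2\varphi_3},\qquad\text{where }\ \bar\omega=\varphi_2[t]+f_2^T\bar p. \tag{2.3}$$

$(A3)$ At every $\tau\in T$ we have $\bar\omega_1(\tau)<0$ and $\bar\omega_j(\tau)\ne0$ for all $j$. Moreover, $b_j[\tau]\neq0$ for some $j$ with $\bar\omega_j(\tau)>0$.

Relations (2.2)–(2.3) are the usual first-order conditions, and $\bar\mu=\bar\omega^-$ is the multiplier of (1.4). Assumption $(A3)$ says that, at contact times, the control bounds are strictly complementary, the first one is active, and some free control steers $g_1$.

The inequality $\bar\omega_1<0$ is automatic when $u_1$ is a slack variable, that is, when $f_2e_1=0$ and $\varphi_2\cdot e_1=-1$. In that case $(P_\varepsilon)$ replaces $g_1\le0$ by the penalty $g_1^+/\varepsilon+\varphi_3(g_1^+/\varepsilon)^2$.

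The map $u\mapsto x_u$ is smooth from an $L^2$ neighborhood of $\bar u$ to $H^1$. For a measure $\varrho$ put
$$\mathscr L(u,\varrho)=I(u)+\int y_u\,d\varrho .$$
The gradient of $\mathscr L(\cdot,\nu)$ at $\bar u$ is $-\bar\mu$. Let $\xi_v$ solve $\dot\xi=f_{1x}[t]\xi+f_2v$, $\xi(0)=0$. The Hessian at $\bar u$ is
$$Q(v)=\int_0^1\Big((\varphi+\bar p\cdot f_1)_{xx}[t](\xi_v,\xi_v)+2v\cdot\varphi_{2x}[t]\xi_v+2\varphi_3|v|^2\Big)dt+\int g_{1xx}[t](\xi_v,\xi_v)\,d\nu .$$

**Definition 2.1.** A direction $v\in L^2$ is *critical* if $I'(\bar u)v\le0$, $\nabla G_0[t]\cdot\xi_v\le0$ on $T$, and $v_j\le0$ a.e. on $\{\bar u_j=0\}$ for each $j$.

$(A4)$ $Q(v)>0$ for every critical $v\neq0$.

**Definition 2.2.** A *regular boundary arc* is a connected component $[\tau_1,\tau_2]$ of $T$, with $\tau_1<\tau_2$, on which $d\nu\ge c\,dt$ for some $c>0$.

Fix a small closed $L^2$ ball about $\bar u$ on which the states are uniformly bounded and $\bar u$ is the only minimizer of $(P_0)$. Let $S(\varepsilon)$ be the set of minimizers of $(P_\varepsilon)$ in this ball. It is nonempty by the direct method.

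Below, $u_\varepsilon$ is any element of $S(\varepsilon)$ and $y_\varepsilon=y_{u_\varepsilon}$. The constants $c,C>0$ depend neither on $\varepsilon$ nor on this choice, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 2.1.** *Assume $(A1)$–$(A4)$ and $q\ge2$. For small $\varepsilon>0$ and $2\le r\le\infty$,*
$$\|u_\varepsilon-\bar u\|_r\le C\varepsilon^{1+1/r},\qquad 0\le I(\bar u)-I(u_\varepsilon)\le C\varepsilon^2 .$$
*If $\nu$ has an atom at $\tau$, and either $q=2$ or $\bar y''(\tau)<0$, then $\|u_\varepsilon-\bar u\|_r\asymp\varepsilon^{1+1/r}$.*

**Theorem 2.2.** *Assume $(A1)$–$(A3)$ and $q\ge2$, and let $[\tau_1,\tau_2]$ be a regular boundary arc. For small $\varepsilon>0$ we have $u_{\varepsilon,1}=-y_\varepsilon^+/\varepsilon$ near this arc, and the following hold.*

*(i) The zero set of $y_\varepsilon$ has a component $[\tau_1^\varepsilon,\tau_2^\varepsilon]$, with $\tau_i^\varepsilon\to\tau_i$ as $\varepsilon\to0$.*

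*(ii) If $q$ is even, then $y_\varepsilon$ takes both signs in every neighborhood of $\tau_1^\varepsilon$ and of $\tau_2^\varepsilon$. Thus $u_{\varepsilon,1}$ leaves and rejoins its bound infinitely often. Moreover, $\nu$ has an atom.*

**Theorem 2.3.** *Assume $(A1)$–$(A4)$.*

*(i) If $\nu$ has an atom, then $\bar u$ is not a local solution of $(P_\varepsilon)$ for any $\varepsilon>0$.*

*(ii) If $\nu$ has no atom, which is always the case for $q=1$, then it has a bounded density $\dot\nu$. Put*
$$\varepsilon_*=\operatorname*{ess\,inf}_{\{\dot\nu>0\}}\ \bar\mu_1/\dot\nu\ \in(0,\infty].$$
*Then $\bar u$ is a strict local solution of $(P_\varepsilon)$ for $0<\varepsilon<\varepsilon_*$, and is not a local solution for $\varepsilon>\varepsilon_*$. Moreover, $S(\varepsilon)=\{\bar u\}$ for small $\varepsilon$.*

For $q=2$ these theorems leave only two possibilities: exactness, or an error of exact order $\varepsilon^{1+1/r}$. For higher orders other exponents occur.

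**Theorem 2.4.** *Assume $(A1)$–$(A4)$, and let $T$ be a finite union of regular boundary arcs. For small $\varepsilon>0$ we have $u_\varepsilon=\bar u$ if $q$ is odd, and*
$$\|u_\varepsilon-\bar u\|_2\asymp\begin{cases}\varepsilon^{3/2},&q=2,\\ \varepsilon^{(2q+1)/3},&q=4,6,\dots\end{cases}$$

**Example 2.1.** Take $g=(x_1,-1)$, $\dot x_1=x_2$, $\dot x_2=u_2+1$, $x_0=(-3/256,\,1/8)$, and
$$\varphi=\tfrac12(u_1-1)^2+\tfrac12(u_2+\tfrac74)^2-24x_1 .$$
Let $z(t)$ be the distance from $t$ to $T=[\frac14,\frac34]$. Conditions (2.2)–(2.3) hold with
$$\bar y=z^4-z^3,\qquad \bar u=(0,\bar y''-1),\qquad \bar p=(\bar y''',-\bar y''-\tfrac34),$$
where $\nu$ has density $24$ on $T$ and an atom of mass $6$ at each end. The problem is strictly convex, and $(A1)$–$(A4)$ hold with $q=2$. The solution of $(P_0)$ thus has three polynomial pieces, whereas the solution of $(P_\varepsilon)$ chatters for every small $\varepsilon>0$.

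## 3. SOME AUXILIARY RESULTS

Assumptions $(A1)$–$(A3)$ are in force throughout. The prefix $\Delta$ denotes the difference from the reference quantity, as in $\Delta u=u-\bar u$, and $\delta=\|\Delta u\|_2$.

**Lemma 3.1.** *The functions $\bar\omega$ and $\bar u$ are continuous. If $q=1$, then $\nu$ has no atom.*

*Proof.* An atom of mass $a>0$ at $\tau$ makes $\bar\omega$ jump by $-af_2^T\nabla G_0$. This is zero for $q\ge2$. For $q=1$, the derivative $\bar y'$ would jump by
$$\frac1{2\varphi_3}\sum_jb_j\big(\bar\omega_j^+-(\bar\omega_j-ab_j)^+\big).$$
Every term is nonnegative, and one is positive by $(A3)$. This is impossible at an interior maximum of $\bar y$. □

Choose $\gamma>0$ small and put
$$J=\{\operatorname{dist}(\cdot,T)\le2\gamma\}\subset(0,1),\qquad J'=\{\operatorname{dist}(\cdot,T)\le\gamma\}.$$
On each of the finitely many components of $J$, no $\bar\omega_j$ vanishes and $\bar\omega_1<0$. The index set $F=\{j:\bar\omega_j>0\}$ is constant there, and $b_F[t]\ne0$.

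We use the classical alternative multipliers (see [5, 10]). Let $\varrho$ be a signed measure on $J'$. Let $p$ solve (2.2) with $(x_u,u,\varrho)$ in place of $(\bar x,\bar u,\nu)$, and put $\omega=\varphi_2+f_2^Tp$. Define
$$\lambda_k(t)=\int_{[t,1]}\frac{(s-t)^k}{k!}\,d\varrho(s),\qquad\lambda=\lambda_{q-1},\qquad\pi=p-\sum_{k<q}\lambda_k\nabla G_k. \tag{3.1}$$
The expression $\frac d{dt}\nabla G_k+f_{1x}^T\nabla G_k$ equals $\nabla G_{k+1}$ for $k\le q-2$, and $\nabla(G_q+b\cdot u)$ for $k=q-1$. Hence
$$-\dot\pi=\varphi_x+f_{1x}^T\pi+\lambda\nabla(G_q+b\cdot u),\quad\pi(1)=0,\qquad\omega=\varphi_2+f_2^T\pi+\lambda b. \tag{3.2}$$
Suppose that $q\ge2$, that $\psi$ has compact support in $(0,1)$, and that $\psi^{(q-1)}\in BV$. Taylor's formula and Fubini's theorem give
$$\int\psi\,d\varrho=\int\lambda\,d\psi^{(q-1)}. \tag{3.3}$$

**Lemma 3.2.** *Let $\lambda$ correspond to a signed measure $\varrho$ on $J'$. Suppose that a bounded function $w$ and a function $e\ge0$ in $L^r$ satisfy*
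$$|w(t)|\le C\|e\|_1+C\int_t^1(|w|+|\lambda|)\ \text{ on }[0,1],\qquad|\lambda|\le C(e+|w|)\ \text{ a.e. on }J.$$
*Then $\|w\|_\infty+\|\lambda\|_r\le C'\|e\|_r$. In particular, $e=0$ implies $\varrho=0$.*

*Proof.* On each component of $[0,1]\setminus J'$, the function $\lambda$ is a polynomial of degree less than $q$. It vanishes on the last component. Every other component ends with a piece of $J$ of length at least $\gamma$. Equivalence of norms on polynomials therefore gives
$$|\lambda(t)|\le C\int_{J\cap[t,1]}|\lambda|\qquad(t\notin J).$$
It follows that $|w(t)|\le C\|e\|_1+C\int_t^1|w|$. Gronwall's inequality bounds $w$, and then $\lambda$. Finally, $\lambda^{(q)}=(-1)^q\varrho$. □

The next lemma is the usual compactness argument, as in [12, Lemma 4.2].

**Lemma 3.3.** *Under $(A4)$ there is no sequence $u_k\le0$ such that $0<\delta_k\to0$, $I(u_k)\le I(\bar u)$, $Q(\Delta u_k)\le o(\delta_k^2)$, and $\limsup y_{u_k}(\tau)/\delta_k\le0$ for every $\tau\in T$.*

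*Proof.* Along a subsequence, $v_k=\Delta u_k/\delta_k\rightharpoonup v$ and $\Delta y_k/\delta_k\to\nabla G_0\cdot\xi_v$ uniformly. Thus $v$ is critical. The form $Q$ is the sum of $2\int\varphi_3|v|^2$ and a weakly sequentially continuous form. Hence $Q(v)\le0$, and so $v=0$. But then $\liminf Q(v_k)\ge2\min\varphi_3>0$, a contradiction. □

**Lemma 3.4.** *Let $\varepsilon>0$, and let $u$ be a local solution of $(P_\varepsilon)$. Suppose that $g_i<0$ along its trajectory for $i\ge2$, and that $y=y_u<0$ off $J'$. Then there is a scalar $\theta\ge0$ in $L^2$ such that, with $\varrho=\theta\,dt$ and $\mu=-\omega-2\varphi_3u$,*
$$\mu\ge\varepsilon\theta e_1,\qquad(\mu-\varepsilon\theta e_1)\cdot u=0,\qquad\theta\,(y+\varepsilon u_1)=0\quad\text{a.e.} \tag{3.4}$$
*In particular, $\theta=0$ where $y<0$, and $\varepsilon\theta=\mu_1$ where $y>0$.*

*Proof.* Given $a,a'\in L^2$, solve the Lipschitz equation
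$$\dot\xi=f_{1x}\xi+f_2v,\quad\xi(0)=0,\qquad v=\min\{(a-g_x\xi)/\varepsilon,\ a'\}.$$
Then $g_x\xi+\varepsilon v\le a$ and $v\le a'$. So the range of the linearized constraints plus the nonnegative cone is all of $L^2\times L^2$. By the multiplier theorem of Zowe and Kurcyusz [17], this yields nonnegative $L^2$ multipliers for (1.3) and (1.4). Where $g_i<0$, the $i$th component of (1.3) is inactive because $u_i\le0$. Eliminating the multiplier of (1.4) gives (3.4). □

**Proposition 3.1.** *Let $u=u_\varepsilon$ and $\varepsilon\to0$. Then $\delta\to0$. If $q\ge2$, then $\theta\,dt\to\nu$ weakly\*, the functions $u$ and $\mu$ are uniformly Lipschitz, and for small $\varepsilon$,*
$$u=-\frac{\omega^+}{2\varphi_3}-\frac{y^+}\varepsilon e_1,\qquad c\le\mu_1\le C\ \text{ on }J, \tag{3.5}$$
$$|\{y>0\}|\le C\varepsilon,\qquad y\le C\varepsilon^2,\qquad\|\Delta u\|_\infty\le C\delta^{2/3}, \tag{3.6}$$
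$$\|\Delta\lambda\|_r+\|\Delta\mu\|_r\le C\|\Delta u\|_r\qquad(2\le r\le\infty). \tag{3.7}$$

*Proof.* Since $\bar u$ is feasible for $(P_\varepsilon)$, we have $I(u)\le I(\bar u)$. A weak limit point of the controls is feasible for $(P_0)$ and has cost at most $I(\bar u)$, so it equals $\bar u$. Consequently $\int\varphi_3|u|^2\to\int\varphi_3|\bar u|^2$, and $\delta\to0$. Thus Lemma 3.4 applies for small $\varepsilon$.

Let $q\ge2$ and $M=1+\|\theta\|_1$. Along a subsequence, $u\to\bar u$ a.e., $1/M\to\alpha$, and $\theta\,dt/M\to\nu^0$ weakly\*. The measure $\nu^0$ is carried by $T$, and $\alpha+\nu^0(T)=1$. By (3.1)–(3.2), $\lambda/M$ and $\pi/M$ have uniform limits $\lambda^0$ and $\pi^0$.

For a.e. $t\in J$ we eventually have $u_F(t)<0$, and hence $\mu_F(t)=0$. Therefore $\tilde\pi=\pi^0-\alpha\bar\pi$ and $\tilde\lambda=\lambda^0-\alpha\bar\lambda$ satisfy
$$-\dot{\tilde\pi}=f_{1x}^T\tilde\pi+\tilde\lambda\nabla(G_q+b\cdot\bar u),\quad\tilde\pi(1)=0,\qquad(f_2^T\tilde\pi+\tilde\lambda b)_F=0\ \text{ on }J. \tag{3.8}$$
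Lemma 3.2 with $e=0$ gives $\nu^0=\alpha\nu$, so $\alpha>0$. Hence $\|\theta\|_1$ is bounded and $\theta\,dt\to\nu$. Also $\pi$, $\omega$ and the $\lambda_k$ with $k\ge1$ converge uniformly.

By (3.4), $u(t)$ minimizes $\omega\cdot v+\varphi_3|v|^2$ over $v\le-y^+e_1/\varepsilon$. Since $\omega_1\le-c$ on $J$, this gives the formula in (3.5) and $\mu_1\ge c$ on $J$. Thus $\theta\ge c/\varepsilon$ on $\{y>0\}$, and this set has measure at most $C\varepsilon$.

The function $y$ vanishes at the ends of each component of $\{y>0\}$, and $|y''|\le C(1+y^+/\varepsilon)$ by (2.1). Hence
$$\max y^+\le C\varepsilon^2(1+\max y^+/\varepsilon),$$
which gives $y\le C\varepsilon^2$. Rolle's theorem then gives $|y'|\le C\varepsilon$ on $\{y>0\}$. By (3.2) and (3.5), the functions $\omega$, $u$ and $\mu$ are uniformly bounded and uniformly Lipschitz. The last bound in (3.6) follows by interpolation between $L^2$ and $W^{1,\infty}$, as in [8].

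Finally, subtract the two versions of (3.2) and use $\Delta\omega_F=-2\varphi_3\Delta u_F$ on $J$. Lemma 3.2, with $w=\Delta\pi$ and $e=|\Delta u|+\|\Delta u\|_1$, yields (3.7). □

**Lemma 3.5.** *For $q\ge2$ and $u=u_\varepsilon$,*
$$W:=\int\Delta y\,(d\nu-\theta\,dt)\ \ge\ Q(\Delta u)+o(\delta^2)-\int_J|\Delta\mu_1||u_1|. \tag{3.9}$$

*Proof.* The second derivative of $u\mapsto y_u$ at $\bar u$ maps bounded sets into bounded subsets of $H^1$, which are precompact in $C[0,1]$. Hence the Hessian of $\mathscr L(\cdot,\theta\,dt)$ at $\bar u$ tends to $Q$ in norm. Taylor's formula gives
$$\mathscr L(u,\nu)-\mathscr L(\bar u,\nu)=-\langle\bar\mu,\Delta u\rangle+\tfrac12Q(\Delta u)+o(\delta^2), \tag{3.10}$$
$$\mathscr L(\bar u,\theta\,dt)-\mathscr L(u,\theta\,dt)=\langle\mu,\Delta u\rangle+\tfrac12Q(\Delta u)+o(\delta^2).$$
The left sides add up to $W$. We have $\Delta\mu_j\Delta u_j\ge0$ wherever $\mu_ju_j=0$. The only remaining case is $j=1$ and $y>0$, where $\Delta u_1=u_1$. □

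The last tool is a normal form, obtained by a bracket computation familiar from singular arcs [16]. On a component of $J$, regard $\omega$ as a function of $(t,x,p)$ and put
$$\mathcal H=\varphi_1+p\cdot f_1-\frac{|\omega_F|^2}{4\varphi_3},\qquad\{A,B\}=A_x\cdot B_p-A_p\cdot B_x,\qquad DA=A_t+\{A,\mathcal H\}.$$
For $x$ near $\bar x(t)$ and all $p$, define
$$\kappa=\frac{|b_F|^2}{2\varphi_3}>0,\qquad\eta_0=\frac{D^qG_0}\kappa,\qquad\eta_j=D^j\eta_0,\qquad\sigma=(-1)^q\eta_q .$$

**Lemma 3.6.** *Consider either the reference extremal with $\varrho=\nu$, or, for $q\ge2$, the extremal of $u_\varepsilon$ with $\varrho=\theta\,dt$. On $J$,*
$$\begin{gathered}y^{(q)}=\kappa\eta_0+b_1u_1,\qquad\dot\eta_j=\eta_{j+1}+\beta_ju_1\quad(j\le q-2),\\ d\eta_{q-1}=(-1)^q(\sigma\,dt-d\varrho)+\beta_{q-1}u_1\,dt,\end{gathered} \tag{3.11}$$
*with uniformly bounded $\beta_j$. If $q\ge2$, then $\eta_0$ is constant on each line $p+\mathbb R\nabla G_0$, and $\sigma$ is constant on those lines on which $\eta_0=0$.*

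*Proof.* We have $D^kG_0=G_k$ for $k<q$, and $D^qG_0=G_q-b_F\cdot\omega_F/(2\varphi_3)$. Put $c_{jk}=\{\eta_j,D^kG_0\}$. Direct computation gives
$$c_{0k}=0\quad(k\le q-2),\qquad c_{0,q-1}=1,\qquad c_{0q}=\eta_0\{\eta_0,\kappa\}.$$
The Jacobi identity gives $c_{j+1,k}=Dc_{jk}-c_{j,k+1}$. By induction, $c_{jk}=(-1)^jc_{0,j+k}$ for $j+k\le q$.

The derivative of a function $A$ along the lines in the statement is $-\{A,G_0\}$. This proves the last assertion. It also shows that $\eta_j$ is constant on these lines for $j\le q-2$, and that $\eta_{q-1}$ is affine on them. Since $p$ jumps only along these lines, the $BV$ chain rule [2] gives
$$d\eta_j=\big(\eta_{j+1}+u_1\{\eta_j,\omega_1\}\big)dt+c_{j0}\,d\varrho\qquad(j<q).$$
Together with (2.1), this is (3.11). □

**Lemma 3.7.** *We have $d\nu=\bar\sigma\,dt$ in the interior of $T$. If $\nu$ has no atom, then $d\nu=\bar\sigma1_T\,dt$.*

*Proof.* Since $\bar u_1=0$ on $J$, the first claim follows from (3.11). If $\nu$ has no atom, all $\bar\eta_j$ are continuous. When a $C^1$ function vanishes on a set, its derivative vanishes at all but countably many points of that set. Repeated use of this fact gives $\bar\eta_{q-1}=0$ on $T$ outside a countable set. By the coarea formula [2], the derivative of a continuous $BV$ function does not charge its zero set. Hence $d\bar\eta_{q-1}$ vanishes on $T$. □

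## 4. THE PROOFS OF THEOREMS 2.1–2.4

### Proof of Theorem 2.1

Write $u=u_\varepsilon$ and $y=y_\varepsilon$, and put
$$\rho=\varepsilon+\|\Delta u\|_\infty,\qquad\ell=|\{y>0\}|\le C\varepsilon .$$
By (2.1), $\|\Delta y''\|_\infty\le C\rho$. The main task is to prove
$$W\le C\varepsilon^2\rho. \tag{4.1}$$

• **Step 1. Construction of a corrector.**

By (3.2), $\bar\omega'$ has bounded variation. Hence $\bar u'$ and $\bar y^{(q+1)}$ have bounded variation on $J$, and $\bar y'''$ is bounded there. For $\tau\in T$ put $k_\tau=-\bar y''(\tau)\ge0$. On the component of $J$ containing $\tau$, define
$$\phi_\tau(t)=-\frac{\bar y(t)}{(t-\tau)^2}=-\int_0^1(1-s)\,\bar y''(\tau+s(t-\tau))\,ds,$$
and let $\phi_\tau=0$ on the other components. Then $\phi_\tau\ge0$, $\phi_\tau(\tau)=k_\tau/2$, and $\phi_\tau=0$ on $T\setminus\{\tau\}$. Its derivatives up to order $q-1$ are bounded and of bounded variation, uniformly in $\tau$.

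Choose $c_0>0$ so that $c_0\|\bar y'''\|_{L^\infty(J)}\le\frac14$ and all the intervals $N_\tau=\{|t-\tau|\le c_0k_\tau\}$ lie in $J$. Choose $K$, independent of $\varepsilon$, so that $k_\tau\ge K\rho$ implies
$$\|\Delta y''\|_\infty\le k_\tau/4,\qquad c_0k_\tau\ge2\ell .$$
Let
$$Z=\{\tau\in T:\ k_\tau\ge K\rho,\ y(\tau)>0\}.$$

For $\tau\in Z$, both $\bar y''$ and $y''$ lie in $[-\frac32k_\tau,-\frac12k_\tau]$ on $N_\tau$. Thus $\tau$ is the only point of $T$ in $N_\tau$, and $Z$ is finite. Moreover, $\{y\ge0\}\cap N_\tau$ is the closure of the component $I_\tau$ of $\{y>0\}$ containing $\tau$. These components are disjoint, and $y(\tau)\le k_\tau|I_\tau|^2/4$. Set
$$w_\tau=\frac{2y(\tau)}{k_\tau},\qquad\zeta=\sum_{\tau\in Z}w_\tau\phi_\tau .$$
Then $\sum w_\tau\le\ell^2$, $\zeta=y$ on $Z$, and $\zeta=0$ on $T\setminus Z$.

• **Step 2. Proof of (4.1).**

Split
$$W=\int(\Delta y-\zeta)\,d\nu+\int\zeta\,(d\nu-\theta\,dt)+\int(\zeta-\Delta y)\theta\,dt .$$

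The first integrand vanishes on $Z$ and equals $y$ on $T\setminus Z$. If $\tau\in T\setminus Z$ and $y(\tau)>0$, then $|y''|\le C\rho$ on the component of $\{y>0\}$ containing $\tau$, so $y(\tau)\le C\varepsilon^2\rho$. This bounds the first integral.

For the second, multiply $\zeta$ by a fixed cutoff that is supported in the interior of $J$ and equals $1$ on $J'$. By (3.3) and (3.7), the integral is at most $C\ell^2\|\Delta\lambda\|_\infty\le C\varepsilon^2\rho$.

In the third integral only points with $y\ge0$ matter. At such a point outside $\bigcup_ZN_\tau$,
$$\zeta\le|\bar y|\,\frac{\sum w_\tau}{4\ell^2}\le|\bar y|\le\Delta y .$$
It remains to consider $I_\tau$ for $\tau\in Z$. There $|\bar y|\le k_\tau\ell^2$, and every other contact point is at distance at least $c_0k_\tau/2$. So the other terms of $\zeta$ add up to at most $C\ell^4/k_\tau\le C\varepsilon^3$. Also
$$w_\tau\phi_\tau(t)=y(\tau)+O(\varepsilon^3),\qquad\Delta y(t)=y(\tau)+y'(\tau)(t-\tau)+O(\varepsilon^2\rho).$$
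Therefore
$$\zeta-\Delta y\le-y'(\tau)(t-\tau)+C\varepsilon^2\rho\quad\text{on }I_\tau. \tag{4.2}$$

Let $\tau+h$ be the midpoint of $I_\tau$, so that $|h|\le C\varepsilon$. On $I_\tau$ we have $y''=-k_\tau+O(\rho)$, and $y'$ has mean zero. Hence
$$y'(\tau)=k_\tau h+O(\varepsilon\rho).$$
On $I_\tau$, the function $\varepsilon\theta=\mu_1$ is uniformly Lipschitz and bounded below. So the barycenter of $\theta$ on $I_\tau$ is $\tau+h+O(\varepsilon^2)$. Integrating (4.2) gives
$$\int_{I_\tau}(\zeta-\Delta y)\theta\le\big(-k_\tau h^2+C\varepsilon^2\rho\big)\int_{I_\tau}\theta .$$
Since $\|\theta\|_1\le C$, summation over $Z$ proves (4.1).

• **Step 3. Upper bounds.**

By (3.5)–(3.6), $\|u_1\|_{L^2(J)}\le C\varepsilon^{3/2}$. Combining (3.6), (3.7), (3.9) and (4.1), we get
$$Q(\Delta u)\le C\varepsilon^2(\varepsilon+\delta^{2/3})+C\varepsilon^{3/2}\delta+o(\delta^2).$$
Suppose that $\varepsilon^{3/2}=o(\delta)$ along a sequence. Then the right side is $o(\delta^2)$, and $y\le C\varepsilon^2=o(\delta)$. This contradicts Lemma 3.3.

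Hence $\delta\le C\varepsilon^{3/2}$, and $\|\Delta u\|_\infty\le C\varepsilon$ by (3.6). Hölder's inequality gives the intermediate values of $r$. Since $\langle\bar\mu,\Delta u\rangle\le0$, (3.10) yields
$$I(\bar u)-I(u)\le\int y\,d\nu+C\delta^2\le C\varepsilon^2 .$$

• **Step 4. Lower bounds.**

Let $a=\nu(\{\tau\})>0$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

If $q=2$, take $\psi(t)=\chi\big((t-\tau)/(\alpha\varepsilon)\big)$ with a small fixed $\alpha>0$. Since $\theta\le C/\varepsilon$, (3.3) and (3.7) give
$$\frac a2\le\int\psi\,(d\nu-\theta\,dt)\le C\varepsilon^{-1-1/r}\|\Delta u\|_r .$$

If $\bar y''(\tau)<0$, then $y''\le-c$ on a fixed interval $N$ about $\tau$, and $\int_N\theta\ge a/2$ for small $\varepsilon$. Thus $\{y\ge0\}\cap N$ is an interval of length at least $c\varepsilon$. On its middle half, $y\ge c\varepsilon^2$ and $|\Delta u_1|\ge c\varepsilon$. This gives the same lower bound. □

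### Proof of Theorem 2.2

The formula for $u_{\varepsilon,1}$ is contained in (3.5).

• **Step 1. A sign inequality.**

By Lemmas 3.6 and 3.7, for $\tau_1<t<\tau_2$ we have $\eta_0=0$ and $\sigma\ge c$ on the whole line $\bar p(t)+\mathbb R\nabla G_0[t]$. By (3.1), $p-\lambda_0\nabla G_0$ converges uniformly to the continuous function $\bar p-\bar\lambda_0\nabla G_0$, and $\lambda_0$ stays bounded.

Consequently, along the regularized extremal, $\eta_0\to0$ uniformly on $[\tau_1,\tau_2]$, and $c\le\sigma\le C$ on a fixed neighborhood $N$ of this arc. Recall that $\theta=0$ where $y<0$, and $\theta\ge c/\varepsilon$ where $y>0$. For small $\varepsilon$ we obtain
$$y(\theta-\sigma)\ge c(|y|+|u_1|)\quad\text{a.e. on }N. \tag{4.3}$$

• **Step 2. Persistence of the arc.**

We use a local energy argument in the spirit of Bernis [4]. For $B_\ell=[t_0-\ell,t_0+\ell]\subset[\tau_1,\tau_2]$, put
$$E(\ell)=\int_{B_\ell}\big(\eta_0^2+|y|+|u_1|\big)=h^{2q+1},$$
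and suppose that $0<h\le\ell$.

On any subinterval of $B_\ell$ of length $h$, (3.11) gives $\int|y^{(q)}|\le Ch^{q+1}$. On that subinterval, for $k<q$,
$$\sup|y^{(k)}|\le Ch^{-k-1}\int|y|+Ch^{q-k-1}\int|y^{(q)}|\le Ch^{2q-k}.$$
Let $\psi=\chi((t-t_0)/\ell)\,y$. Integration by parts in (3.11) gives
$$\int\eta_0\psi^{(q)}+\int(\theta-\sigma)\psi\le C\sum_{k<q}\int|u_1||\psi^{(k)}| .$$
Expand $\psi^{(q)}$ and use (3.11) and (4.3). The term containing $b_1\eta_0u_1$ is absorbed because $\eta_0$ is uniformly small. We obtain
$$E(\ell/2)\le C\sum_{k<q}\ell^{k-q}h^{2q-k}\int_{B_\ell}(|\eta_0|+|u_1|)\le C\,(h/\ell)^{1/2}E(\ell).$$

Thus $\Omega(\ell)=E(\ell)/\ell^{2q+1}$ satisfies
$$\Omega(\ell/2)\le C\,\Omega(\ell)^{1+1/(4q+2)}\qquad\text{whenever }\Omega(\ell)\le1 .$$
If $\Omega(\ell)$ is below a threshold independent of $\varepsilon$, iteration gives $\Omega(2^{-j}\ell)\to0$, and so $y(t_0)=0$.

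For fixed $\ell$, we have $E(\ell)\to0$ as $\varepsilon\to0$, uniformly in $t_0$. Hence $y=0$ on $[\tau_1+\ell,\tau_2-\ell]$ for small $\varepsilon$. On the other hand, $\bar y$ is negative at points arbitrarily close to each end of the arc, and $y\to\bar y$ uniformly. This proves (i).

• **Step 3. Chattering.**

Let $q$ be even and $\tau=\tau_i^\varepsilon$. The functions $y,\dots,y^{(q-1)}$ and $\eta_0,\dots,\eta_{q-1}$ all vanish at $\tau$. The operator
$$(\mathcal Kv)(t)=\int_\tau^t\frac{(t-s)^{q-1}}{(q-1)!}\,v(s)\,ds$$
preserves nonnegativity on both sides of $\tau$. By (3.11),
$$y(t)=\mathcal K\big(\kappa\,\mathcal K(\sigma-\theta)\big)(t)+O\Big(\frac1\varepsilon\Big|\int_\tau^ty^+\Big|\Big). \tag{4.4}$$
Successive differentiation in (3.11) shows that $\sigma-\theta=0$ a.e. on $\{y=0\}$. Elsewhere in $N$, its sign is opposite to that of $y$, by (4.3).

Suppose that $y\ge0$ near $\tau$, or that $y\le0$ near $\tau$. The first term in (4.4) then has the opposite sign, so
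$$|y(t)|\le\frac C\varepsilon\Big|\int_\tau^t|y|\Big| .$$
Gronwall's inequality gives $y=0$ near $\tau$, which contradicts the definition of $\tau$.

Finally, suppose that $\nu$ has no atom, and take $\tau=\tau_2$. Lemma 3.7 and (3.11) give $\bar y=\mathcal K\big(\kappa\,\mathcal K(\bar\sigma1_{\{\bar y<0\}})\big)\ge0$ near $\tau_2$. This is impossible at an end of a component of $T$. □

### Proof of Theorem 2.3

The case $q=1$ and the boundedness of the density are covered by Lemmas 3.1 and 3.7.

• **Step 1. Necessity.**

Let $\bar u$ be a local solution of $(P_\varepsilon)$, with $\theta$ as in Lemma 3.4. The differences between the alternative multipliers of $\theta\,dt$ and of $\nu$ satisfy (3.8). By Lemma 3.2, $d\nu=\theta\,dt$. Hence $\nu$ has no atom, and (3.4) gives $\varepsilon\dot\nu\le\bar\mu_1$, that is, $\varepsilon\le\varepsilon_*$.

• **Step 2. Sufficiency.**

Fix $0<\varepsilon<\varepsilon_*$. Suppose that feasible controls $u_k\ne\bar u$ converge to $\bar u$ and satisfy $I(u_k)\le I(\bar u)$. Put $\Lambda_k=-\langle\bar\mu,u_k\rangle\ge0$. By (1.3), $\int y_k\,d\nu\le(\varepsilon/\varepsilon_*)\Lambda_k$. The expansion (3.10), which holds for every control near $\bar u$, gives
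$$(1-\varepsilon/\varepsilon_*)\Lambda_k+\tfrac12Q(\Delta u_k)\le o(\delta_k^2).$$
Therefore $Q(\Delta u_k)\le o(\delta_k^2)$ and $\int_Jy_k^+=O(\delta_k^2)$.

Suppose that $y_k(\tau)\ge2c\,\delta_k$ along a subsequence, for some $\tau\in T$. The functions $\Delta y_k/\delta_k$ are equicontinuous, and $\bar y(t)=o(|t-\tau|)$ by Lemma 3.1. So for every $L$ we eventually have $y_k\ge c\,\delta_k$ on $|t-\tau|\le L\delta_k$. This contradicts $\int_Jy_k^+=O(\delta_k^2)$.

The sequence thus has all the properties excluded by Lemma 3.3. Hence $\bar u$ is a strict local solution of $(P_\varepsilon)$. Since the feasible sets are nested and the elements of $S(\varepsilon')$ tend to $\bar u$ as $\varepsilon'\to0$, we get $S(\varepsilon')=\{\bar u\}$ for small $\varepsilon'$. □

### Proof of Theorem 2.4

• **Step 1. Junctions.**

By Lemma 3.7, $\nu$ is the sum of $\bar\sigma1_T\,dt$ and masses $a_\tau\ge0$ at the endpoints of the arcs. Integrating (3.11) on the outer side of an endpoint gives the classical expansion (cf. [11])
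$$\bar y(t)=\big((-1)^{q+1}\kappa[\tau]a_\tau+o(1)\big)\frac{|t-\tau|^{2q-1}}{(2q-1)!}.$$
For $q\ge2$ it also gives $\bar y''=O(|t-\tau|^{2q-3})$.

For odd $q$, feasibility forces $a_\tau=0$, and Theorem 2.3 applies. For even $q$, some $a_\tau$ is positive by Theorem 2.2, so the case $q=2$ follows from Theorem 2.1. From now on let $q\ge4$ be even, and put $\beta=(2q+1)/3$.

• **Step 2. The upper bound.**

Put $E=\int_T|y|+\int_J|u_1|$. Since $\Delta y\,\theta\ge y\theta\ge c\,y^+/\varepsilon$, and $c\le\bar\sigma\le C$ a.e. on $T$,
$$W\le\sum_\tau a_\tau y^+(\tau)-cE .$$
Let $\ell=L\varepsilon^{2/3}$. On one half of $[\tau-\ell,\tau+\ell]$ we have $\Delta y=y$. Taylor's formula and $\|\Delta y^{(q)}\|_2\le C\delta$ therefore give
$$\max_{|t-\tau|\le\ell}|\Delta y''|\le C\ell^{-3}E+C\ell^{q-5/2}\delta .$$
The components of $\{y>0\}$ have length at most $C\varepsilon$, so
$$y^+(\tau)\le C\varepsilon^2\max_{|t-\tau|\le C\varepsilon}|y''|\le CL^{-3}E+C_L\varepsilon^\beta\delta+C\varepsilon^{2q-1}.$$
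Fix $L$ large, and note that $2q-1\ge2\beta$ and $\|\Delta\mu\|_\infty\to0$. Then (3.9) gives
$$Q(\Delta u)+cE\le C(\varepsilon^\beta\delta+\varepsilon^{2\beta})+o(\delta^2).$$

If $\varepsilon^\beta=o(\delta)$ along a sequence, then $Q(\Delta u)\le o(\delta^2)$ and $E=O(\delta^2)$. The equicontinuous functions $\Delta y/\delta$ tend to zero in $L^1(T)$, and hence uniformly on $T$. This contradicts Lemma 3.3, so $\delta\le C\varepsilon^\beta$.

• **Step 3. The lower bound.**

Choose $\tau$ with $a_\tau>0$. Put $h=\alpha\varepsilon$, $\ell=\alpha\varepsilon^{2/3}$, and
$$\psi(t)=\Big(1-\frac{(t-\tau)^2}{h^2}\Big)\chi\Big(\frac{t-\tau}\ell\Big).$$
Then
$$\int\psi\,d\nu\ge a_\tau-C\frac{\ell^3}{h^2}=a_\tau-C\alpha,\qquad\int\psi\,\theta\,dt\le C\frac h\varepsilon=C\alpha .$$
For a small fixed $\alpha$, (3.3) and (3.7) yield
$$\frac{a_\tau}2\le C\|\psi^{(q)}\|_2\,\delta\le Ch^{-2}\ell^{5/2-q}\delta\le C\varepsilon^{-\beta}\delta .$$
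Hence $\delta\ge c\,\varepsilon^\beta$. □
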